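\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Variance optimization with no short-selling on dependent samples:\\ the joint law of the weights and a cube root law at the critical point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum variance portfolio of $N$ assets with no short positions is computed on several dependent samples of length $T$, such as overlapping windows or noisy copies of the same data, with $N/T$ bounded. We determine the joint limit law of the optimal weights, up to and including the critical point. The returns may be correlated across assets, and their independent shocks need only have finite variance. For one sample of independent returns the result reduces to the replica solution of Kondor, Papp and Caccioli, whose susceptibility diverges at $N/T=2$. We show that this divergence does not make the weights discontinuous in the data. When a fraction $s$ of the observations is replaced, the critical portfolio moves by a relative distance of order $s^{1/3}$. The exponent is the same for all covariance matrices whose diagonal entries are comparable to their smallest eigenvalue. For independent returns at $N/T=2$ the turnover is exactly $2\sin(\phi/2)$ in the limit, where $\tan\phi-\phi=\pi s/(1-s)$, whatever the volatilities and the distribution of the shocks.
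\end{abstract}

\section{Introduction}

A portfolio is rarely optimized only once. As the estimation window advances, old observations give way to new ones and the estimated optimal weights change, even if the market does not. The trades that follow are caused by sampling noise alone. They are substantial when the number of assets $N$ is comparable to the window length $T$, and under a ban on short positions there is no closed formula for the weights from which to compute them.

Kondor, Papp and Caccioli \cite{KPC} treated this constrained problem by the replica method, for one sample of independent Gaussian returns (see also \cite{KPC2}). For $r=N/T<2$ they obtained the in-sample and out of sample variances and the distribution of the weights. As $r\to2$ their estimation error stays finite while their susceptibility $\Delta$ diverges, which they interpreted as an instability of the direction of the weight vector. A susceptibility, however, describes only linear response. Its divergence is compatible both with total decorrelation and with continuous dependence on the data. To decide between the two one needs the joint law of the optimizers on dependent samples, at the critical point itself.

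For a single sample the rigorous theory is well developed. Gordon's inequality \cite{Gordon} and its convex converse \cite{Stojnic,TOH} reduce Gaussian least squares problems to problems involving one Gaussian vector, also for general convex constraints \cite{Han} and correlated designs \cite{CMW}. The location of the transition is given by a Gaussian width \cite{ALMT}. Oymak and Tropp \cite{OT} proved universality of the optimal value for symmetric entries with, say, five moments, and Han and Shen \cite{HS} proved universality for regression estimators that obey an $\ell_\infty$ bound. For the smallest singular value two moments suffice \cite{Tik}.

Overlapping samples have been studied in connection with bagging. Least squares and ridge regression, where the estimator is explicit, are treated in \cite{LJB,PDK}. Nonlinear estimators are treated in \cite{Clarte,BK} and, closest to our work, by Koriyama, Patil, Du, Tan and Bellec \cite{KPDTB}. They assume an isotropic Gaussian design and a separable penalty, and find the correlation of two fits from a fixed point equation of the same type as \eqref{eq:c} below. Very recently, the replica analysis in \cite{DD} predicted a squared response $\frac12(3\pi s)^{2/3}$ to the replacement of a fraction $s$ of the data, for the squared hinge classifier with random labels at its threshold. That prediction has the exponent and the constant of our \eqref{eq:cube}.

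The present paper proves a joint limit theorem for any fixed number of dependent samples. It allows correlated assets, so the constraint is not separable in the independent coordinates. It needs no moment beyond the second, and it includes the critical point, where the optimizer need not be unique. From it we deduce the cube root law and its crossover to linear response for a large class of covariance matrices. We know of no earlier proof of this law, even for independent Gaussian returns, and of no prediction of it for correlated ones. The one-sample statements are obtained along the way; the contribution is the joint law and the response law.

The paper is organized as follows. Sec.~2 describes the model and states the joint limit theorem. Sec.~3 applies it, for comparison, to the problem with short positions allowed. Sec.~4 contains the results under the ban, and Sec.~5 is a summary. The proofs are in four appendices: A compares general and Gaussian shocks, B derives the joint law, C the critical exponent, and D the formulae for independent returns.

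\section{Optimizing the variance in an effective Gaussian field}

Let $A$ be an $N\times n$ matrix of rank $N$, with $n\le C_0T$, and put $\Sigma=AA^\top$ and $\|w\|_\Sigma=|A^\top w|$. Here $|\cdot|$ is the Euclidean norm. Limits are taken as $T\to\infty$, and everything may depend on $T$ except $C_0$ and the number $M$ of samples. Sample $\alpha\in\{1,\dots,M\}$ consists of the returns $A\xi^\alpha_t$, $t=1,\dots,T$. Throughout we assume the following about the shocks.

\begin{quote}
The vectors $(\xi^1_{tj},\dots,\xi^M_{tj})$ are independent over $(t,j)$ and centered. Their covariance matrix $\rho_t=(\rho_t^{\alpha\beta})$ has unit diagonal and does not depend on $j$. The squares $(\xi^\alpha_{tj})^2$ are uniformly integrable over all indices and all $T$.
\end{quote}

The last condition holds if the shocks have one fixed law of finite variance. The dependence between two samples will enter only through
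\begin{equation}
\theta_{\alpha\beta}=\frac1T\sum_t(\rho_t^{\alpha\beta})^2 .
\end{equation}
Replacing a fraction $s$ of the observations gives $\theta=1-s$. Perturbing all shocks to $\sqrt{1-\eps^2}\,\xi+\eps\xi'$, with $\xi'$ an independent copy, gives $\theta=1-\eps^2$.

The set $\mathcal W$ of admissible portfolios is the simplex $\{w\ge0,\ \one^\top w=1\}$. In Sec.~3 it is instead the hyperplane $\{\one^\top w=1\}$, with $N\le T$. Put $X_\alpha=T^{-1/2}(\xi^\alpha_{tj})_{t,j}$. Let $\hat w_\alpha$ be any measurable minimizer of $|X_\alpha A^\top w|$ over $\mathcal W$, and let $\hat\sigma_\alpha$ be the minimum. The in-sample variance is $\hat\sigma_\alpha^2$ and the out of sample variance is $\|\hat w_\alpha\|_\Sigma^2$.

The effective problem replaces the data by one vector $g\sim N(0,I_n/T)$. Let $\Pi_K$ be the Euclidean projection on $K=A^\top\mathcal W$, and define $\tau>0$ by
\begin{equation}\label{eq:tau}
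\E|\Pi_K(\tau g)|^2=\tau^2 .
\end{equation}
Set $\K=K/\tau$ and
\begin{equation}
V(g)=\Pi_\K(g),\qquad b=\E\ip g{V(g)},\qquad \Psi(c)=\E\ip{V(g)}{V(g')},\qquad \tilde q=\tau^2\,\one^\top\Sigma^{-1}\one .
\end{equation}
Here $g'$ is a copy of $g$ with \emph{correlation} $c$, meaning that the pair is jointly Gaussian with cross-covariance $cI_n/T$. The vector $\nu=\tau A^\top\Sigma^{-1}\one$ expresses the budget constraint:
\begin{equation}\label{eq:nu}
\ip\nu v=1\quad(v\in\K),\qquad |\nu|^2=\tilde q .
\end{equation}

\begin{lemma}\label{lem:basic}
The function $s\mapsto\E|\Pi_K(sg)|^2/s^2$ is strictly decreasing, and \eqref{eq:tau} has exactly one solution. Moreover $\Psi(c)=\sum_{k\ge0}p_kc^k$ with $p_k\ge0$, $\sum_kp_k=1$ and $p_0\ge1/\tilde q$, and
\begin{equation}\label{eq:dpsi}
\Psi'(c)=T^{-1}\E\tr\big[DV(g)DV(g')\big],\qquad \Psi'(1)=b .
\end{equation}
\end{lemma}

\begin{proof}
For $s<s'$ put $x=\Pi_K(sg)/s$ and $x'=\Pi_K(s'g)/s'$. Adding the variational inequalities of the two projections gives $\ip{sx-s'x'}{x-x'}\le0$, that is,
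\[
(s'-s)(|x|^2-|x'|^2)\ge(s+s')|x-x'|^2 .
\]
The budget constraint forces $x\ne x'$, which proves strict monotonicity. The function is continuous and tends to infinity at $0$. At infinity it tends to $0$ for the simplex and to $(N-1)/T<1$ for the hyperplane.

In the Hermite expansion of $V$, $p_k$ is the squared norm of the component of degree $k$. In particular $p_0=|\E V|^2\ge1/\tilde q$ by \eqref{eq:nu}. Almost everywhere, $DV(g)$ is the orthogonal projection on the direction space of the smallest face of $\K$ containing $V(g)$. Gaussian integration by parts now gives \eqref{eq:dpsi}.
\end{proof}

Let $c(\theta)$ be the smallest solution in $[0,1]$ of
\begin{equation}\label{eq:c}
c=\theta\,\Psi(c).
\end{equation}
It is the limit of the iteration $c\mapsto\theta\Psi(c)$ started at $0$. By the Schur product theorem the matrix $(c(\theta_{\alpha\beta}))$ is therefore positive semidefinite, and it stays so if its diagonal is raised to $1$.

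\begin{theorem}[Joint law]\label{thm:joint}
Suppose that $b\to b_*\le1$, and that $\tilde q$ is bounded if $b_*=1$. The data can be coupled with jointly Gaussian copies $g_1,\dots,g_M$ of $g$, having correlations $c(\theta_{\alpha\beta})$ for $\alpha\neq\beta$, so that for every $\alpha$
\begin{equation}
\big|\tau^{-1}A^\top\hat w_\alpha-V(g_\alpha)\big|\to0,\qquad \hat\sigma_\alpha/\tau\to1-b_*
\end{equation}
in probability. In particular $\|\hat w_\alpha\|_\Sigma/\tau\to1$. With $\theta=\theta_{12}$, the relative distance $d=\|\hat w_1-\hat w_2\|_\Sigma/\tau$ satisfies
\begin{equation}\label{eq:d}
d^2=2\big(1-\Psi(c(\theta))\big)+o_P(1).
\end{equation}
\end{theorem}

The critical point, where the in-sample variance becomes negligible, is $b_*=1$. Below it the theorem makes no assumption on $\Sigma$ beyond invertibility.

\section{Response of the unconstrained portfolio}

When short positions are allowed, $\K$ is an affine space of dimension $N-1$ and $V$ is affine. Hence
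\[
b=\frac{N-1}T,\qquad \tilde q=\frac1{1-b},\qquad \Psi(c)=1-b+bc .
\]
For $N/T\to r<1$ and convergent $\theta$, equations \eqref{eq:c} and \eqref{eq:d} give
\begin{equation}\label{eq:free}
d^2\to\frac{2r(1-\theta)}{1-r\theta},
\end{equation}
the counterpart of a known formula for least squares \cite{LJB}.

For small $1-\theta$ the right side is asymptotic to $2\Delta(1-\theta)$, where $\Delta=r/(1-r)$ is the susceptibility found in \cite{KPC} for this case. If instead $\theta<1$ is fixed and $r\uparrow1$, it tends to $2$. The two portfolios then become uncorrelated, however small the perturbation. Here the divergence of $\Delta$ does signal a complete loss of stability.

\section{Response under a ban on short positions}

From now on $\mathcal W$ is the simplex.

\subsection{The critical point and the cube root law}

We assume that, for a constant $\kappa$,
\begin{equation}\label{eq:kappa}
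\max_i\Sigma_{ii}\le\kappa\,\lambda_{\min}(\Sigma).
\end{equation}
The largest eigenvalue may be of order $N\lambda_{\min}$. For instance, \eqref{eq:kappa} holds in every factor model with bounded asset variances and idiosyncratic variances bounded below. As in \cite{Gordon,ALMT}, define the critical sample size by a squared Gaussian width,
\[
T_c=\Big(\E\max_{w\in\mathcal W}\frac{\ip Yw}{\|w\|_\Sigma}\Big)^2,\qquad Y\sim N(0,\Sigma).
\]

\begin{theorem}[Response law]\label{thm:exp}
Assume \eqref{eq:kappa} and $b\to b_*$.
\begin{enumerate}
\item[(a)] We have $b_*=1$ if and only if $T_c/T\to1$, and $b_*<1$ if and only if $\limsup T_c/T<1$. In both cases Theorem~\ref{thm:joint} applies.
\item[(b)] If $\frac12\le b_*\le1$, then, with $C$ depending only on $\kappa$ and $C_0$,
\begin{equation}\label{eq:state}
\frac{1-\theta}C-o_P(1)\ \le\ (1-b_*)\,d^2+d^3\ \le\ C(1-\theta)+o_P(1).
\end{equation}
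\item[(c)] If $b_*<1$ and $\Delta=b_*/(1-b_*)$, then $|d^2-2\Delta(1-\theta)|\le C'(1-\theta)^{3/2}+o_P(1)$, where $C'$ depends also on $b_*$.
\end{enumerate}
\end{theorem}

At the critical point, then, $d$ is of order $(1-\theta)^{1/3}$. Near it, the square root behavior of part (c) gives way to the cube root when $1-\theta$ is of order $(1-b_*)^3$. The reason is that a displacement $d$ moves of order $dT$ assets into or out of the portfolio. These changes of support produce the term $d^3$, which has no counterpart in \eqref{eq:free}.

The critical point lies in our regime when $T_c$ is of order $n$. This is so, for example, if $n=N$ and $\Sigma$ has bounded condition number, as one sees by taking $w$ proportional to $Y_+$. We make no claim about critical points with $T_c=o(n)$.

\subsection{Independent returns and the turnover at $r=2$}

Let $A=\mathrm{diag}(\sigma_i)$, with the $\sigma_i$ in a fixed compact subset of $(0,\infty)$ and their empirical law converging to the law of a variable $\sigma$. Let $N/T\to r\in(0,2]$, and let $\theta$ now denote the limit of $\theta_{12}$. Take standard normal variables $Z,Z'$ with correlation $c$, independent of $\sigma$. Define $\lambda\ge0$, $q_0>0$ and $c=\cos\phi$, with $0\le\phi\le\pi/2$, by
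\begin{gather}
r\,\E\big(Z+\sqrt\lambda/\sigma\big)_+^2=1,\qquad
\frac1{\sqrt{q_0r}}=\E\Big[\frac1\sigma\big(Z+\sqrt\lambda/\sigma\big)_+\Big],\label{eq:KPC}\\
c=\theta r\,\E\Big[\big(Z+\sqrt\lambda/\sigma\big)_+\big(Z'+\sqrt\lambda/\sigma\big)_+\Big].\label{eq:cdiag}
\end{gather}
Equations \eqref{eq:KPC} are the saddle point conditions of \cite{KPC}, and \eqref{eq:cdiag} extends them to two samples. We write $\Phi$ for the standard normal distribution function.

\begin{theorem}[Independent returns]\label{thm:diag}
The following limits hold in probability.
\begin{enumerate}
\item[(a)] The empirical law of $(\sigma_i,N\hat w_{1i},N\hat w_{2i})$ converges in quadratic Wasserstein distance to the law of
\[
\Big(\sigma,\ \frac{\sqrt{q_0r}}\sigma\big(Z+\sqrt\lambda/\sigma\big)_+,\ \frac{\sqrt{q_0r}}\sigma\big(Z'+\sqrt\lambda/\sigma\big)_+\Big).
\]
Also $N\|\hat w_\alpha\|_\Sigma^2\to q_0$, $T\hat\sigma_\alpha^2\to\lambda$ and $b_*=r\,\E\Phi(\sqrt\lambda/\sigma)$.
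\item[(b)] At $r=2$,
\begin{equation}\label{eq:turn}
\sum_i|\hat w_{1i}-\hat w_{2i}|\to2\sin\frac\phi2,\qquad \tan\phi-\phi=\pi\,\frac{1-\theta}\theta ,
\end{equation}
with $\phi=\pi/2$ if $\theta=0$.
\item[(c)] If $r\to2$ from below and $\theta\uparrow1$, at any relative speed, the limit $d_*$ of $d$ obeys
\begin{equation}
1-\theta\sim\frac{2-r}8\,d_*^2+\frac{d_*^3}{3\pi}.
\end{equation}
\item[(d)] If $r=2$, choose minimizers with at most $T+1$ positive weights; these exist by Carath\'eodory's theorem. Then, for all $r\le2$, the fraction of zero weights tends to $\E\Phi(-\sqrt\lambda/\sigma)$. At $r=2$ the fraction of assets held in exactly one of the two portfolios tends to $\phi/\pi$.
\end{enumerate}
\end{theorem}

The critical turnover \eqref{eq:turn} depends neither on the volatilities nor on the law of the shocks. For small $s=1-\theta$ it is
\begin{equation}\label{eq:cube}
2\sin(\phi/2)\sim(3\pi s)^{1/3}.
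\end{equation}
Replacing $1\%$ of the observations gives $\phi\approx0.444$. About $22\%$ of the capital is then reallocated, and about $14\%$ of all assets enter or leave the portfolio.

\subsection{Rolling windows and the region $r>2$}

Suppose that window $\alpha$ starts on day $\lfloor s_\alpha T\rfloor$ of one long series of independent shocks. Labelling the days modulo $T$ puts the windows in the form of Sec.~2, with $\theta_{\alpha\beta}\to(1-|s_\alpha-s_\beta|)_+$. In the sense of finite-dimensional laws, the portfolio is thus the projection of a stationary Gaussian process. For independent returns at $r=2$, the mean squared increment of that process over a short lag $s$ is asymptotic to $(3\pi s)^{2/3}$, as for a fractional Brownian motion of index $1/3$. Rebalancing $k$ times per window length produces a total turnover asymptotic to $(3\pi)^{1/3}k^{2/3}$, when first $T$ and then $k$ tends to infinity.

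The range $r\le2$ cannot be enlarged. Take Gaussian returns and $r>2$, and split the assets into $k$ nearly equal blocks with $r(1-1/k)>2$. By Wendel's theorem \cite{Wendel}, the convex hull of $N'$ independent centered isotropic Gaussian points in $\R^T$ misses the origin with probability $2^{1-N'}\sum_{j<T}\binom{N'-1}j$. With probability tending to one, each block is therefore avoided by some portfolio of zero in-sample variance. These $k$ choices of minimizer cannot share a limit law, since such a law would put no weight on any block.

\section{Summary}

Minimum variance portfolios computed on dependent samples behave like projections of correlated Gaussian vectors, with correlation given by the scalar equation $c=\theta\Psi(c)$. This description holds for correlated assets and shocks of finite variance, and it remains valid at the critical point of the no-short problem.

It also separates two transitions at which the susceptibility diverges. With short positions allowed, any fixed perturbation decorrelates the portfolio as the critical point is approached. Under the ban, changes of support limit the response to the cube root of the fraction of data replaced. All these statements take $T\to\infty$ before the perturbation is made small. The size of the response to a bounded number of changed observations is not addressed here.

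\appendix

\section{Comparison with Gaussian shocks}

We write w.h.p.\ for ``with probability tending to one'', and $C$ for constants independent of $T$. We use the Gaussian Poincar\'e and concentration inequalities, McDiarmid's inequality, symmetrization and the contraction principle \cite{BLM}. We also use Gordon's inequality \cite{Gordon} in the following form. If $G,g,h,Z_0$ are a matrix, two vectors and a scalar with independent $N(0,1/T)$ entries, then for bounded sets $D,U$ and a fixed vector $y$,
\begin{equation}\label{eq:gordon}
\E\inf_{x\in D}\sup_{u\in U}\big[\ip u{y+Gx}+Z_0|u||x|\big]\ \ge\ \E\inf_{x\in D}\sup_{u\in U}\big[\ip u{y+|x|h}-|u|\ip gx\big].
\end{equation}
The Lindeberg replacement and the splitting into sparse and spread coordinates below follow the ideas of \cite{OT,HS}.

With only two moments, $X_\alpha$ may have a large operator norm. We therefore work with a weaker norm. For fixed $H$ put
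\[
U_H=\{u\in\R^T:|u|\le1,\ |u|_\infty\le H/\sqrt T\},\qquad |y|_H=\max_{u\in U_H}\ip uy,\qquad \|Y\|_H=\sup_{|v|\le1}|Yv|_H .
\]
Clearly $|y|_H\le|y|$.

\begin{lemma}\label{lem:moments}
(a) If $Y\in\R^{T\times n}$ has independent centered entries of variance at most $a^2/T$, then $\E\|Y\|_H\le CHa$.

(b) There is a function $\delta_0(R)$, tending to $0$ as $R\to\infty$, such that $\E[S^2;|S|>R]\le\delta_0(R)$ for every linear combination $S$ of independent shocks and standard normals whose coefficient vector has norm at most $2$.
\end{lemma}

\begin{proof}
(a) We have $|Yv|_H\le HT^{-1/2}\sum_t|\ip{Y_t}v|$, where $Y_t$ are the rows. With independent random signs $\epsilon_t$, symmetrization and contraction bound the expected supremum of the sum by $a\sqrt T+2\E|\sum_t\epsilon_tY_t|\le a\sqrt T+2a\sqrt n$.

(b) Split each variable into a bounded centered part and a centered part of uniformly small variance. Then $S=S'+S''$ with $\E S'^4$ bounded and $\E S''^2$ small, and $S^21_{|S|>R}\le4S'^21_{|S'|>R/2}+4S''^2$.
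\end{proof}

Let $G=(G_\alpha)$ be a Gaussian array with the covariance of $X=(X_\alpha)$, independent of $X$. Let $\tilde X$ be obtained by truncating the shocks at $\log T$ and recentering. The entries of $X-\tilde X$ have variance $o(1/T)$ uniformly, so
\begin{equation}\label{eq:trunc}
\E\|X_\alpha-\tilde X_\alpha\|_H\to0 .
\end{equation}

\begin{lemma}\label{lem:lind}
Let $L\ge1$ be at most a fixed power of $\log T$. Let $s\in\R^n$ be supported on a set $J$, with $|s|\le1$. Let $D$ be a nonempty set of $M$-tuples of vectors $x_\alpha$ that vanish on $J$ and satisfy $|x_\alpha|\le2$ and $|x_\alpha|_\infty\le L/\sqrt T$. Put
\[
F(Y,Y')=\inf_{x\in D}\max_\alpha|Y_\alpha s+Y'_\alpha x_\alpha|_H .
\]
Then, uniformly in $L,J,s,D$, we have $\E F(X,X)-\E F(X,G)\to0$, and for each $\eps>0$ and large $T$,
\begin{equation}\label{eq:conc}
\Prob\big(|F(\tilde X,\tilde X)-\E F(X,G)|>\eps\big)\le2\exp\Big(-\frac{T}{CL^2\log^2T}\Big).
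\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde G$ be Gaussian with the covariance of $\tilde X$. By continuity of the square root of $M\times M$ covariance matrices, it can be coupled with $G$ so that the entries of $G-\tilde G$ have variance $o(1/T)$. By Lemma~\ref{lem:moments}(a), replacing $X,G$ by $\tilde X,\tilde G$ changes the expectations by $o(1)$.

Condition on the columns of $\tilde X$ in $J$; only the other columns enter the second argument of $F$. Write $F$ as an infimum over $x$ of a maximum over $(\alpha,u)$. Replace $D$ and $U_H$ by $T^{-1}$-nets, of cardinality $\exp(O(T\log T))$. Bounding operator norms by Frobenius norms shows that the expected error is $O(T^{-1/2})$. Next replace the maximum and the minimum by $\pm\gamma^{-1}\log\sum\exp(\pm\gamma\,\cdot)$ with $\gamma=T^{1.1}$. This costs $O(T^{-0.1}\log T)$.

The first three derivatives of $\log\sum\exp$ are bounded as multilinear forms on $\ell_\infty$, and each matrix entry has a coefficient of size at most $HL/T$. So the third partial derivatives of the smoothed function are $O(\gamma^2L^3T^{-3})$. Exchange the entry vectors of $\tilde X$ for those of $\tilde G$, one position $(t,j)$ at a time. Their first two moments agree and their third absolute moments are $O(T^{-3/2}\log T)$. By Taylor's formula the total change in expectation is
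\[
O\big(T^2\cdot T^{-3/2}\log T\cdot\gamma^2L^3T^{-3}\big)=O(T^{-0.3}L^3\log T)=o(1).
\]

Finally, changing the entry vector at $(t,j)$ changes $F(\tilde X,\tilde X)$ by at most $C(|s_j|+L/\sqrt T)\log T/T$. The squares of these bounds sum to $O(L^2\log^2T/T)$. McDiarmid's inequality gives \eqref{eq:conc}.
\end{proof}

\begin{lemma}\label{lem:lower}
For each $\eps>0$ there is an $H$ with the following property. For every sequence of nonempty subsets $S$ of the unit sphere of $\R^n$, w.h.p.
\[
\inf_{v\in S}|X_\alpha v|_H\ge1-\omega(S)-\eps,\qquad\text{where }\omega(S)=\E\sup_{v\in S}\ip gv .
\]
\end{lemma}

\begin{proof}
We drop $\alpha$. Let $z\in\R^T$ have independent coordinates of variance $1$, each as in Lemma~\ref{lem:moments}(b), and let $\bar z$ be $z$ clipped to $[-H/2,H/2]$. Then $|\bar z|^2/T\ge1-\delta_0(H/2)-o_P(1)$. For large $H$ the vector $u=\bar z/|\bar z|$ lies w.h.p.\ in $U_H$, and $\ip uz\ge|\bar z|$. We can thus fix $H$ so that, uniformly for large $T$,
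\begin{equation}\label{eq:clip}
\E|z/\sqrt T|_H\ge1-\eps/2 .
\end{equation}

Fix a small $\delta>0$ and consider the levels $L=(\log T)^{2^k}$, $1\le k\le\lceil\delta^{-2}\rceil$. For each $v\in S$ there is a level at which the coordinates with $L<\sqrt T|v_j|\le L^2$ have total norm at most $\delta$. Let $J=\{j:\sqrt T|v_j|>L^2\}$, so that $|J|\le T/L^4$. Let $s$ approximate the restriction $v_J$ in a fixed $\delta$-net of the unit ball of $\R^J$. Let $x$ keep the coordinates with $\sqrt T|v_j|\le L$, and let $a$ be $|x|$ rounded down to a multiple of $\delta$. Then $|v-s-x|\le2\delta$.

Group the points of $S$ into cells according to $(L,J,s,a)$. In a given cell let $D$ be the set of the vectors $x$. By \eqref{eq:gordon}, applied conditionally on $X$,
\[
\E F(X,G)\ge\E|Xs+ah|_H-\E\Big(\sup_{x\in D}\ip gx\Big)_+-\delta-o(1).
\]
Since $(|s|^2+a^2)^{1/2}\ge1-3\delta$, the first expectation is at least $(1-3\delta)(1-\eps/2)$ by \eqref{eq:clip}. The supremum has variance at most $1/T$, and its mean lies in $[0,\omega(S)+C\delta]$ because $\E\ip gs=0$. Hence
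\[
\E F(X,G)\ge1-\omega(S)-\eps/2-C\delta .
\]

At level $L$ there are at most $\exp(CT\log T/L^4)$ cells. As $L\ge\log^2T$, \eqref{eq:conc} and a union bound show that w.h.p.\ $F(\tilde X,\tilde X)\ge\E F(X,G)-\delta$ in every cell. Therefore w.h.p.
\[
\inf_{v\in S}|Xv|_H\ge1-\omega(S)-\eps/2-C\delta-2\delta\|\tilde X\|_H-\|X-\tilde X\|_H .
\]
Now use \eqref{eq:trunc}, Lemma~\ref{lem:moments}(a) and Markov's inequality, and let $\delta\to0$.
\end{proof}

\section{Derivation of the joint law}

We prove Theorem~\ref{thm:joint} by constructing near-minimizers with the asserted joint law, and then showing that all near-minimizers are close to one another. By the Poincar\'e inequality, the inner product of two $O(1)$-Lipschitz functions of our Gaussian vectors, with bounded second moments, has variance $O(1/T)$. We use this without further comment.

\paragraph{Step 1: Reductions.}
It suffices to argue along a subsequence of any given subsequence. Put $m=\E V(g)$ and $J=\{j:|m_j|>\log^2T/\sqrt T\}$, so that $|J|\le T/\log^4T$. We may assume that the $\theta_{\alpha\beta}$ converge, that $|m_J|^2\to\mu$, and that $\Psi$ converges uniformly on $[0,1]$. In this appendix $b$, $\theta_{\alpha\beta}$ and $\Psi$ denote the limits. Appending a zero column to $A$ if necessary, we take $n\ge2$.

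The limit $\Psi$ is nondecreasing and $b$-Lipschitz, with $\Psi(1)=1$. By Montel's theorem it is analytic in the unit disc. We claim that $\theta\Psi$ has a unique fixed point in $[0,1]$. If $\theta b<1$ it is a contraction. If $\theta=b=1$, a fixed point $c<1$ would force $\Psi$ to be the identity on $[c,1]$, and hence everywhere. This contradicts $\Psi(0)\ge1/\sup\tilde q>0$. It follows that the numbers $c(\theta_{\alpha\beta})$ at finite $T$ converge to this fixed point. So does the iteration of $\theta\Psi$ from any starting point in $[0,1]$, since it is monotone.

Let $\Lambda$ be any sequence of $1$-Lipschitz functions on $(\R^n)^M$, and put $\bar\Lambda=\E\Lambda(V(g_1),\dots,V(g_M))$ and $\hat v_\alpha=A^\top\hat w_\alpha/\tau$. By Kantorovich--Rubinstein duality for the metric $\min(1,|\cdot|)$, the coupling exists once we show
\begin{equation}\label{eq:goal}
\Lambda(\hat v_1,\dots,\hat v_M)-\bar\Lambda\to0\quad\text{in probability.}
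\end{equation}

Each coordinate of $V$ is $1$-Lipschitz, so by Gaussian concentration $V(g)$ lies w.h.p.\ in
\[
\mathcal B=\{v\in\K:|v-m|_\infty\le\log T/\sqrt T\}.
\]
Let $P$ set the coordinates in $J$ to zero. For $v\in\mathcal B$,
\begin{equation}\label{eq:split}
|v-m_J-Pv|\le1/\log T,\qquad |Pv|_\infty\le2\log^2T/\sqrt T .
\end{equation}
Put $f=PV$ and $y_\alpha=X_\alpha m_J$. For $g,g'$ with correlation $c\in[0,1]$ we have, in probability,
\begin{equation}\label{eq:lim}
\ip{f(g)}{f(g')}\to\Psi(c)-\mu,\qquad \ip g{f(g)}\to b,\qquad \sum_t\rho_t^{\alpha\beta}y_{\alpha t}y_{\beta t}\to\theta_{\alpha\beta}\,\mu .
\end{equation}
The first two limits hold because $\E|V-m_J-f|^2\le|J|/T$. The third is the weak law of large numbers, with uniform integrability supplied by Lemma~\ref{lem:moments}(b).

\paragraph{Step 2: Near-minimizers for Gaussian matrices.}
We use a form of approximate message passing and its conditioning argument \cite{Bolt,BM,BMN}, started at the stationary variance as in \cite{DM}. We give the argument in full because the covariances may be singular.

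Choose $Q_\alpha\in\R^{MT\times T}$ with $Q_\alpha^\top Q_\beta=\mathrm{diag}(\rho_t^{\alpha\beta})$, by placing column $\alpha$ of $\rho_t^{1/2}$ in block $t$ of column $t$. Then we may write $G_\alpha=Q_\alpha^\top\Gamma$, where $\Gamma\in\R^{MT\times n}$ has independent $N(0,1/T)$ entries and is independent of $y=(y_\alpha)$.

Fix a deterministic vector $f^0\perp\E f(g)$ with $|f^0|^2=1-\mu$. For $k$ up to any fixed bound, define
\[
f^0_\alpha=f^0,\qquad f^k_\alpha=f(g^k_\alpha)\ \ (k\ge1),\qquad z^k_\alpha=y_\alpha+Q_\alpha^\top h^k_\alpha,\qquad u^k_\alpha=-Q_\alpha z^k_\alpha .
\]
Here $(h^k_\alpha)$ in $\R^{MT}$ and $(g^k_\alpha)$ in $\R^n$ are centered Gaussian families, independent of each other and of $y$. Their covariances are defined recursively, through limits in probability, by
\[
\mathrm{Cov}(h^k_\alpha,h^l_\beta)=\frac IT\lim\ip{f^k_\alpha}{f^l_\beta},\qquad
\mathrm{Cov}(g^{k+1}_\alpha,g^{l+1}_\beta)=\frac IT\lim\ip{u^k_\alpha}{u^l_\beta}.
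\]
By \eqref{eq:lim} and $T^{-1}\tr(Q_\alpha Q_\alpha^\top Q_\beta Q_\beta^\top)\to\theta_{\alpha\beta}$,
\[
\lim\ip{u^k_\alpha}{u^l_\beta}=\theta_{\alpha\beta}\big(\mu+\lim\ip{f^k_\alpha}{f^l_\beta}\big).
\]
By induction all the limits exist, each $g^k_\alpha$ has the law of $g$, and their correlations lie in $[0,1]$. The correlation $c_k$ of $g^k_\alpha$ and $g^k_\beta$, and the overlap $\chi_k=\lim\ip{z^k_\alpha}{z^{k-1}_\alpha}$, satisfy
\[
c_1=\theta_{\alpha\beta},\quad c_{k+1}=\theta_{\alpha\beta}\Psi(c_k),\qquad \chi_1=\mu,\quad\chi_{k+1}=\Psi(\chi_k).
\]
By Step 1, $c_k\to c(\theta_{\alpha\beta})$ and $\chi_k\to1$, also at the critical point.

We claim that these vectors can be coupled with $\Gamma$ so that, for $k\ge1$,
\begin{equation}\label{eq:amp}
\Gamma f^k_\alpha=h^k_\alpha+b\,u^{k-1}_\alpha+o_P(1).
\end{equation}
Apply the Gram--Schmidt procedure to the $f^k_\alpha$ in order of increasing $k$. Discard any vector whose distance from the span of its retained predecessors tends to zero. This gives orthonormal vectors $e_i$; on the negligible event that a retained vector lies in that span, use any unit vector orthogonal to it. Obtain $e'_j$ from the $u^k_\alpha$ in the same way. Since the Gram matrices have deterministic limits, there are constant triangular coefficients with
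\[
f^k_\alpha=\sum_iL^{k\alpha}_ie_i+o_P(1),\qquad u^k_\alpha=\sum_j\bar L^{k\alpha}_je'_j+o_P(1).
\]
We can therefore realize the Gaussian families as
\[
h^k_\alpha=\sum_iL^{k\alpha}_i\eta_i,\qquad g^{k+1}_\alpha=\sum_j\bar L^{k\alpha}_j\zeta_j,
\]
with independent $N(0,I/T)$ vectors $\eta_i$ and $\zeta_j$. Reveal $y$ first. Then, for $k=0,1,\dots$, reveal the new $\eta_i$ of level $k$, followed by the new $\zeta_j$. In this order $e_i$ is known before $\eta_i$, and $e'_j$ before $\zeta_j$.

Attach to $\eta_i$ the space of matrices $xe_i^\top$, with $x$ orthogonal to those $e'_j$ whose $\zeta_j$ came earlier. Attach to $\zeta_j$ the space of matrices $e'_jx^\top$, with $x$ orthogonal to those $e_i$ whose $\eta_i$ came earlier. These spaces are mutually orthogonal, and their sum contains every matrix $xe_i^\top$. Define $\Gamma$ as the sum of the projections of $\eta_ie_i^\top$ and $e'_j\zeta_j^\top$ on their own spaces, plus the projection of a fresh Gaussian matrix on the orthogonal complement. Given the past, each summand is an isotropic Gaussian of variance $1/T$ in a known space. Successive conditioning in the characteristic function shows that, given $y$, the entries of $\Gamma$ are independent $N(0,1/T)$.

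The projections remove a bounded number of $N(0,1/T)$ coordinates from each $\eta_i$ and $\zeta_j$. The last summand annihilates every $e_i$, and $\Gamma$ has operator norm $O_P(1)$. Hence
\[
\Gamma f^k_\alpha=h^k_\alpha+\sum_je'_j\ip{\zeta_j}{f(g^k_\alpha)}+o_P(1).
\]
Since $\E[\zeta_j\mid g^k_\alpha]=\bar L^{k-1,\alpha}_jg^k_\alpha$, the inner product tends to $b\bar L_j^{k-1,\alpha}$. This proves \eqref{eq:amp}.

Multiplying by $Q_\alpha^\top$ gives $y_\alpha+G_\alpha f^k_\alpha=z^k_\alpha-bz^{k-1}_\alpha+o_P(1)$, and so
\begin{equation}\label{eq:res}
|y_\alpha+G_\alpha f^k_\alpha|^2\to(1-b)^2+2b(1-\chi_k).
\end{equation}

\paragraph{Step 3: Transfer to the given shocks.}
Fix $0<\eps<1/2$ and consider the deterministic set
\[
\mathcal D=\big\{v\in\mathcal B^M:\ \big||v_\alpha|-1\big|<\eps\text{ for all }\alpha,\ \ |\Lambda(v)-\bar\Lambda|<\eps\big\}.
\]
For large $k$ the correlation matrix of $(g^k_\alpha)_\alpha$ is close to that of $(g_\alpha)_\alpha$, so the two families can be coupled to be close in $L^2$. Thus $(V(g^k_\alpha))_\alpha\in\mathcal D$ w.h.p.

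Apply Lemma~\ref{lem:lind} with $s=m_J$ and $D=P\mathcal D$, as \eqref{eq:split} permits. Letting $k\to\infty$ in \eqref{eq:res} gives $F(X,G)\le1-b+o_P(1)$. Since $F(X,G)$ is bounded in $L^2$, also $\limsup\E F(X,G)\le1-b$. Now \eqref{eq:conc}, \eqref{eq:trunc} and \eqref{eq:split} give, for every fixed $H$,
\begin{equation}\label{eq:upperH}
\inf_{v\in\mathcal D}\max_\alpha|X_\alpha v_\alpha|_H\le1-b+o_P(1).
\end{equation}

\paragraph{Step 4: The Euclidean minimum.}
We show that
\begin{equation}\label{eq:upper}
|X_\alpha\hat v_\alpha|\le1-b+o_P(1),
\end{equation}
by a leave-one-out comparison (cf.\ \cite{EK}). Drop $\alpha$, and let $\ell(x)=\max_{|u|\le R/\sqrt T}(2ux-u^2)$. This Huber loss equals $x^2$ for $|x|\le R/\sqrt T$. If $u\in\R^T$ has $|u|_\infty\le R/\sqrt T$, then $u/\max(|u|,1/R)\in U_{R^2}$. Consequently
\[
\sum_t\ell(z_t)\le|z|_{R^2}^2+2|z|_{R^2}/R\qquad(z\in\R^T).
\]

Let $\bar v$ minimize $\sum_t\ell((Xv)_t)$ over $\{v\in\K:|v|\le2\}$. By \eqref{eq:upperH} the minimum is at most $(1-b)^2+2/R+o_P(1)$. Let $\bar v^t$ be a minimizer with term $t$ deleted, chosen as a function of the other rows. Comparing the two minimizations gives $\ell((X\bar v)_t)\le\ell((X\bar v^t)_t)$, so $|(X\bar v)_t|\le|(X\bar v^t)_t|$. By Lemma~\ref{lem:moments}(b), the sum of $(X\bar v)_t^2$ over the coordinates exceeding $R/\sqrt T$ in size has expectation at most $\delta_0(R)$. Since $|X\hat v|\le|X\bar v|$, letting $R\to\infty$ proves \eqref{eq:upper}.

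\paragraph{Step 5: All near-minimizers are close.}
Write $V=V(g)$. On an event of probability tending to one, $|V|=1+o(1)$, $\ip gV=b+o(1)$ and $|g|\le C$. The variational inequality $\ip{v-V}{g-V}\le0$ gives
\begin{equation}\label{eq:VI}
\ip gv\le\ip Vv-(1-b)+o(1)\qquad\text{uniformly in }v\in\K .
\end{equation}
For $v\in\K$ with $a=|v|\in[1/2,2]$, put $e=|v/a-V|$. Then
\begin{gather}
a-\ip gv\ge1-b+ae^2/2-o(1),\label{eq:gap}\\
\big|a-\ip gv-a(1-b)\big|\le Ce+o(1),\qquad |1/a-1|\le\sqrt{\tilde q}\,e .\label{eq:gap2}
\end{gather}
The first inequality restates \eqref{eq:VI}. The other two follow from Cauchy--Schwarz, the last one through \eqref{eq:nu}.

There is a $\varrho>0$ such that, for large $T$, $a-\ip gv\ge1-b+\varrho$ whenever $a=1\pm\eps$. Otherwise \eqref{eq:gap} would give $e\to0$ and $a-\ip gv\to1-b$ along a subsequence. Then \eqref{eq:gap2} would force both $b=1$ and $\tilde q\to\infty$, which is excluded.

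For $a=1\pm\eps$, the set $S=\{v/a:v\in\K,\ |v|=a\}$ is therefore either empty or, by concentration of the supremum, has $\omega(S)\le1-(1-b+\varrho)/a+o(1)$. By Lemma~\ref{lem:lower} there is an $H$ such that w.h.p.\ the convex sets
\[
\mathcal N_\alpha=\{v\in\K:|X_\alpha v|_H\le1-b+\varrho/2\}
\]
miss both spheres $|v|=1\pm\eps$. By \eqref{eq:upperH} and \eqref{eq:upper}, w.h.p.\ there is a $v\in\mathcal D$ such that $\mathcal N_\alpha$ contains both $v_\alpha$ and $\hat v_\alpha$ for every $\alpha$. Hence $\mathcal N_\alpha$ lies between the two spheres. It contains the midpoint of $v_\alpha$ and $\hat v_\alpha$, so the parallelogram law gives
\[
|\hat v_\alpha-v_\alpha|^2\le4(1+\eps)^2-4(1-\eps)^2=16\eps .
\]
Thus $|\Lambda(\hat v)-\bar\Lambda|\le\eps+4\sqrt{M\eps}$ w.h.p., which proves \eqref{eq:goal}.

Finally, by \eqref{eq:gap}, the directions of the points of $\K$ between the spheres form a set with $\omega\le1-(1-b)/(1+\eps)+o(1)$. Lemma~\ref{lem:lower} gives an $H$ such that w.h.p.
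\begin{equation}\label{eq:lowerH}
|X_\alpha\hat v_\alpha|\ge|X_\alpha\hat v_\alpha|_H\ge1-b-4\eps .
\end{equation}
Together with \eqref{eq:upper} this gives the limit of $\hat\sigma_\alpha/\tau$. The remaining assertions follow from the coupling and the concentration of $\ip{V(g_\alpha)}{V(g_\beta)}$. \qed

\section{Changes of support and the critical exponent}

We prove Theorem~\ref{thm:exp}. Normalize $\lambda_{\min}(\Sigma)=1$. Then $|A^\top w|\ge|w|$, and the rows $A_i$ of $A$ satisfy $|A_i|^2\le\kappa$. Constants depend only on $\kappa$ and $C_0$, and $\asymp$ means equality up to such constant factors.

\paragraph{The location of the transition.}
Choose a constant $R$ so large that $Y=|(Ag-R\one/\sqrt T)_+|$ has $\E Y^2\le1/16$. This is possible because each $(Ag)_i$ has variance at most $\kappa/T$. For $v=A^\top w/\tau\in\K$,
\begin{equation}\label{eq:sparse}
\ip gv=\frac{\ip{Ag}w}\tau\le\frac R{\tau\sqrt T}+Y|v| .
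\end{equation}
Taking $v=V(g)$ gives $b\le R/(\tau\sqrt T)+1/4$. Since $\tilde q\le N\tau^2$, we conclude that
\begin{equation}\label{eq:p0}
b\ge1/3\quad\Longrightarrow\quad\tilde q\le C\ \text{ and }\ p_0\ge1/C .
\end{equation}
So Theorem~\ref{thm:joint} applies whenever $b_*\le1$. Also $\tau\ge N^{-1/2}$, because $|w|\ge N^{-1/2}$ on the simplex. The first term on the right of \eqref{eq:sparse} is therefore at most a constant $C_1$.

The variable $\sup_{v\in\K}\ip gv/|v|$ has mean $\omega=\sqrt{T_c/T}$ and variance at most $1/T$. The choice $v=V(g)$ gives $\liminf\omega\ge b_*$. If $b_*=1$, then \eqref{eq:VI} and $|v|\ge\tilde q^{-1/2}$ give $\omega\to1$. If $b_*<1$, work on the event $Y\le1/2$, which has probability at least $3/4$. For $|v|\ge4C_1$ the ratio $\ip gv/|v|$ is at most $3/4$ by \eqref{eq:sparse}. For $|v|<4C_1$ it is at most $1-(1-b_*)/(4C_1)+o_P(1)$ by \eqref{eq:VI}. Thus $\limsup\omega<1$, and (a) follows.

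\paragraph{The derivative of $\Psi$ counts changes of support.}
Let $S(g)$ be the support of the portfolio $w$ with $A^\top w=\tau V(g)$. With $g''$ an independent copy of $g$, put $g_\phi=g\cos\phi+g''\sin\phi$, and for $0\le\phi\le\pi/2$ define
\[
\mathcal S(\phi)=T^{-1}\E|S(g)\triangle S(g_\phi)|,\qquad \mathcal E(\phi)=b-\Psi'(\cos\phi).
\]
By \eqref{eq:dpsi}, $\mathcal E(\phi)=(2T)^{-1}\E\|DV(g)-DV(g_\phi)\|_F^2$. Let $P_S$ be the orthogonal projection on the span of $\{A_i:i\in S\}$. It differs from $DV(g)$, for $S=S(g)$, by a projection of rank one. We claim that
\begin{equation}\label{eq:frob}
\kappa^{-1}|S\triangle S'|\le\|P_S-P_{S'}\|_F^2\le|S\triangle S'| .
\end{equation}

The middle term equals $\tr P_S(I-P_{S'})+\tr P_{S'}(I-P_S)$. The upper bound follows from $\tr P_SP_{S'}\ge|S\cap S'|$. For the lower bound, let $B$ have the $k\ge1$ columns $A_i$, $i\in S\setminus S'$. Since $|A^\top w|\ge|w|$, we have $B^\top(I-P_{S'})B\succeq I$. Hence
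\[
\tr P_S(I-P_{S'})\ge\tr\big[(B^\top B)^{-1}B^\top(I-P_{S'})B\big]\ge\tr(B^\top B)^{-1}\ge\frac{k^2}{\tr B^\top B}\ge\frac k\kappa .
\]
Exchanging $S$ and $S'$ and adding proves \eqref{eq:frob}. Consequently
\begin{equation}\label{eq:ES}
\frac{\mathcal S(\phi)}{2\kappa}-O(1/T)\le\mathcal E(\phi)\le\frac{\mathcal S(\phi)}2+O(1/T).
\end{equation}

\paragraph{A lower bound.}
We use the rotation argument of Kindler and O'Donnell \cite{KO}. For $\phi>0$ let $k=\lceil\pi/(2\phi)\rceil\le\pi/\phi$. The process $g_\phi$ is stationary, so the triangle inequality for symmetric differences gives $\mathcal S(\pi/2)\le k\,\mathcal S(\pi/(2k))$. The function $\mathcal E$ is nonnegative and nondecreasing, and $\mathcal E(\pi/2)=b-p_1\ge p_0-(1-b)$. By \eqref{eq:ES},
\begin{equation}\label{eq:Elow}
\mathcal E(\phi)\ge\frac{\mathcal E(\pi/2)}{\kappa k}-O(1/T)\ge\frac\phi{\pi\kappa}\big(p_0-(1-b)\big)-O(1/T).
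\end{equation}

\paragraph{An upper bound.}
If $N=1$ the support never changes, so let $N\ge2$ and fix $i$. Let $x(g)$ be $\tau g$ minus its projection on the convex hull of $\{A_j:j\ne i\}$. The map $x$ is $\tau$-Lipschitz. By the optimality condition for a projection, $i\in S(g)$ exactly when
\[
Y_i(g):=\tau^{-1}\Big(\ip{A_i}{x(g)}-\max_{j\ne i}\ip{A_j}{x(g)}\Big)>0 .
\]
The function $Y_i$ is $2\sqrt\kappa$-Lipschitz. Along the component of $A_i$ orthogonal to the other rows it is affine, with slope equal to the length of that component, which is at least $1$. So $Y_i(g)$ has a density bounded by $\sqrt T$.

Let $\psi$ increase smoothly from $0$ to $1$. As in \cite{Ledoux}, differentiate along $g_\phi$, whose velocity is a copy of $g$ independent of its position. This gives
\[
\E\big|\psi(Y_i(g))-\psi(Y_i(g_\phi))\big|\le\phi\,\frac{2\sqrt\kappa}{\sqrt T}\,\E\psi'(Y_i(g))\le2\sqrt\kappa\,\phi .
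\]
Let $\psi$ tend to the indicator of $(0,\infty)$ and sum over $i$. We get $\mathcal S(\phi)\le C\phi$, and hence
\begin{equation}\label{eq:Eup}
\mathcal E(\phi)\le C\phi+O(1/T).
\end{equation}

\paragraph{Conclusion.}
Let $1/2\le b_*\le1$. All relations in this paragraph hold up to additive errors $o(1)$, uniform in $\phi$. Since $\phi/(\pi\kappa)\le1/2$, the bounds \eqref{eq:p0}, \eqref{eq:Elow} and \eqref{eq:Eup} give
\[
1-\Psi'(\cos\phi)\asymp(1-b_*)+\phi .
\]
For $c=c(\theta)=\cos\phi$, equation \eqref{eq:c} yields
\begin{equation}\label{eq:int}
(1-\theta)\Psi(c)=\Psi(c)-c=\int_0^\phi\big(1-\Psi'(\cos t)\big)\sin t\,dt .
\end{equation}
As $1/C\le\Psi(c)\le1$, it follows that $1-\theta\asymp(1-b_*)\phi^2+\phi^3$. By convexity,
\[
(1-p_0)(1-c)\le1-\Psi(c)\le b(1-c),
\]
and $1-p_0=\E|V-\E V|^2\ge b^2T/n$ by Cauchy--Schwarz. Thus $1-\Psi(c)\asymp\phi^2$, and \eqref{eq:d} proves (b).

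For (c) put $x=1-\Psi(c)$. Then $1-c=1-\theta+\theta x$, and $x\le b(1-c)$ gives $1-c\le(1-\theta)/(1-b)$. Integrating \eqref{eq:Eup} gives $x=b(1-c)+O((1-c)^{3/2})+o(1)$. Solving for $x$,
\[
x=\frac{b(1-\theta)}{1-b\theta}+O\big((1-\theta)^{3/2}\big)+o(1)=\Delta(1-\theta)+O\big((1-\theta)^{3/2}\big)+o(1),
\]
with constants now depending on $b_*$. By \eqref{eq:d} this is (c). \qed

\section{The distribution of weights for independent returns}

We prove Theorem~\ref{thm:diag}.

(a) Write $g_i=Z_i/\sqrt T$. The projection is
\[
\Pi_K(sg)_i=\frac s{\sqrt T}\Big(Z_i+\frac{\hat x}{\sigma_i}\Big)_+,\qquad\text{where}\quad\frac s{\sqrt T}\sum_i\frac1{\sigma_i}\Big(Z_i+\frac{\hat x}{\sigma_i}\Big)_+=1 .
\]
The functions $B_1(x)=\E[(Z+x/\sigma)_+/\sigma]$ and $B_2(x)=r\,\E(Z+x/\sigma)_+^2$ increase continuously and strictly from $0$ to $\infty$, and $B_2(0)=r/2$. So \eqref{eq:KPC} determines $\lambda$, and $\lambda=0$ exactly when $r=2$.

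If $sN/\sqrt T\to1/B_1(x)$, the law of large numbers gives $\hat x\to x$ and $|\Pi_K(sg)|^2/s^2\to B_2(x)$. By concentration the latter limit also holds in mean. Take $x$ on either side of $\sqrt\lambda$ and use the monotonicity in Lemma~\ref{lem:basic}. This gives $\tau N/\sqrt T\to1/B_1(\sqrt\lambda)$, that is, $N\tau^2\to q_0$. In particular $\tilde q$ is bounded, and $V(g)$ is within $o_P(1)$ of the vector with coordinates $T^{-1/2}(Z_i+\sqrt\lambda/\sigma_i)_+$. Hence
\[
b_*=r\,\E\big[Z(Z+\sqrt\lambda/\sigma)_+\big]=r\,\E\Phi(\sqrt\lambda/\sigma),\qquad 1-b_*=r\sqrt\lambda\,B_1(\sqrt\lambda)=\sqrt{r\lambda/q_0}.
\]
Equation \eqref{eq:c} tends to \eqref{eq:cdiag}, whose solution is unique by Step 1 of Appendix B. Theorem~\ref{thm:joint} and the law of large numbers give (a).

(b) At $r=2$ the limit of $\Psi(\cos\phi)$ is $2\E Z_+Z'_+=\cos\phi+(\sin\phi-\phi\cos\phi)/\pi$. Inserting this in \eqref{eq:cdiag} gives the equation for $\phi$. By (a) the turnover tends to $\E|Z_+-Z'_+|/\E Z_+$. By symmetry this equals $\E|Z-Z'|/\E|Z|=2\sin(\phi/2)$.

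(c) For the limiting $\Psi$ we have $\Psi'(c)=r\,\Prob(\min(Z,Z')>-\sqrt\lambda/\sigma)$. The derivative of a normal orthant probability with respect to $c$ is the density at the corner. Therefore
\[
1-\Psi'(\cos\phi)=1-b_*+\frac r{2\pi}\int_0^\phi\E\exp\Big(-\frac\lambda{\sigma^2(1+\cos t)}\Big)dt .
\]
As $r\to2$ the last term is asymptotic to $\phi/\pi$, uniformly in $\phi$. Since $B_2'=2rB_1$, we also have $1-r/2\sim2r\sqrt\lambda B_1(0)$, so $1-b_*\sim(2-r)/4$. By \eqref{eq:int}, $\phi\to0$ as $\theta\to1$, and
\[
1-\theta\sim\frac{2-r}8\phi^2+\frac{\phi^3}{3\pi}.
\]
Finally $d_*^2=2(1-\Psi(\cos\phi))\sim\phi^2$.

(d) By (a), the fraction of positive weights is at least $\E\Phi(\sqrt\lambda/\sigma)-o_P(1)$. At $r=2$ it is at most $(T+1)/N\to1/2$, so it converges. The fraction of weights in $(0,\eps/N]$ is then negligible as $\eps\to0$. By (a), the fraction of assets held in exactly one portfolio thus tends to $\Prob(ZZ'<0)=\phi/\pi$.

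For $r<2$, consider one sample and delete any asset $i=i(T)$. Let $u\in\R^T$ be the optimal vector $XA^\top w$ of the reduced problem. It is independent of the column $X_{\cdot i}$, and $T|u|^2\to\lambda$ by (a). If $\sigma_i\ip{X_{\cdot i}}u>|u|^2$, then $u$ is also the point of the convex hull of all the $\sigma_jX_{\cdot j}$ nearest to the origin, and every minimizer has $\hat w_i=0$.

Since $b_*<1$, \eqref{eq:upper} and \eqref{eq:lowerH} show that for each $\eps>0$ there is an $H$ with $|u|_H\ge(1-\eps)|u|$ w.h.p. Setting one coordinate of $u$ to zero lowers $|u|_H$ by at most $H|u|/\sqrt T$, so the remaining vector has Euclidean norm at least $(1-\eps-o(1))|u|$. Hence $|u|_\infty/|u|\to0$ in probability. Lindeberg's central limit theorem, applied conditionally on $u$, gives
\[
\Prob(\hat w_i>0)\le\Phi(\sqrt\lambda/\sigma_i)+o(1),
\]
uniformly in $i$ because the sequence $i(T)$ was arbitrary. The resulting upper bound on the expected fraction of positive weights matches the lower bound in probability, which proves convergence. \qed

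\end{document}
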